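# Aligning With Private Human Judgements in Any Dimension and Beyond Linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are aligned on prompts, responses and rankings that often must remain confidential. Existing guarantees for differentially private offline alignment grow with the dimension of the reward model or require a finite class. We remove both restrictions. For linear rewards we give an algorithm whose cost of privacy is the smaller of the known $d^{1/4}(\epsilon n)^{-1/2}$ and a new dimension-free term of order $(\epsilon n)^{-1/3}$, and we prove a matching lower bound on this cost. We then answer the question of whether private alignment extends to general PAC-learnable rewards. Every such class can be aligned privately, but the non-private rate cannot always be kept. For classes of logarithmic pseudo-dimension the optimal private rate is $n^{-2/5}$ rather than $n^{-1/2}$, up to logarithmic factors.

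## 1 INTRODUCTION

Reinforcement learning from human feedback (RLHF) trains a model on what people ask and on which answers they prefer. Both can be sensitive, so one would like the released policy to be differentially private with respect to each whole interaction.

In the offline setting the learner receives $n$ rankings, and these may cover only some of the model's possible behaviours. Zhu et al. (2023) showed that pessimism handles such partial coverage when rewards are linear in $d$ features. The paper *Aligning With Human Values Without Revealing Human Judgements*, cited below as [AHV], made this method $(\epsilon,\delta)$-differentially private. If $C$ is the concentrability coefficient of the optimal policy, its main theorem bounds the suboptimality by

$$O\left(C\sqrt{\frac dn}+C\,\frac{(d\log(1/\delta))^{1/4}}{\sqrt{\epsilon n}}\right).\tag{1}$$

This bound is vacuous for kernel and overparametrized reward models, where $d$ exceeds $n$. It also does not cover nonlinear rewards, and [AHV] ask whether privacy and statistical efficiency can coexist for general PAC-learnable classes.

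The privacy term in (1) pays for releasing an entire confidence set. Our algorithms keep that set secret. They release only a noisy version of the reward that is least favourable to the current policy, and use it to improve the policy.

### 1.1 OUR RESULTS

We keep the model of [AHV]. The prompts and responses in the dataset are arbitrary and private, the rankings follow the Plackett-Luce model, and the distribution of evaluation prompts is public. Let $A$ be the set of responses.

**Linear rewards.** Our main result replaces $d$ by $\log|A|$, which for a language model is proportional to the response length.

**Theorem 1.1.** *(Informal) There is an $(\epsilon,\delta)$-differentially private algorithm with suboptimality*

$$O\left(C\min\left\{\sqrt{\frac dn},\frac1{n^{1/4}}\right\}+\min\left\{C\frac{(d\log\frac1\delta)^{1/4}}{\sqrt{\epsilon n}},\ \Bigg(\frac{C^2\sqrt{\log|A|\log\frac1\delta}}{\epsilon n}\Bigg)^{1/3}\right\}\right).$$

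One may replace $\log|A|$ by a bound on the KL divergence of the target policy from a reference model. The constants do not depend on the length of the rankings, and the result extends to general MDPs.

**Theorem 1.2.** *(Informal) In the usual range of $\delta$, the privacy term above is optimal up to a constant factor in all of its parameters. The whole bound is optimal when $C^2=O(\log|A|)$, and in particular for constant $C$.*

**PAC-learnable rewards.** Beyond the linear model, privacy changes the exponent of $n$.

**Theorem 1.3.** *(Informal) Every bounded PAC-learnable reward class can be aligned privately. For pseudo-dimension $p$ and fixed $A$, the suboptimality is $\widetilde O((C^2p/(\epsilon n))^{2/5})$.*

**Theorem 1.4.** *(Informal) The exponent $2/5$ is optimal. There are classes with two actions and $p=O(\log n)$ on which every private algorithm has suboptimality $\widetilde\Omega(n^{-2/5})$, even for $C=\epsilon=1$, while the non-private rate is $\widetilde O(n^{-1/2})$.*

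## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_M^2=u^\top Mu$. The symbols $\lesssim$ and $O(\cdot)$ hide factors depending only on the reward bound $B$ below. Throughout, $\epsilon\le1$ and $\delta,\eta\le1/e$. We suppress questions of measurability.

**Contextual bandits.** There is a set of states $S$, a finite set of actions $A$, a public state distribution $\rho$ and a public reference policy $\pi_0$. Policies may be randomized, and $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$. Let $J_r(\pi)=\mathbb E_{s\sim\rho}\,r(s,\pi)$. For the true reward $r^*$ and an optimal policy $\pi^*$, write $J=J_{r^*}$ and $\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi)$. Define

$$\mathrm{KL}(\pi)=\mathbb E_{s\sim\rho}\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_0(\cdot|s)\big).$$

If $\pi_0$ is uniform, then $\mathrm{KL}(\pi)\le\log|A|$ for every $\pi$.

**Reinforcement learning from human feedback.** The dataset $\mathcal D$ has $n$ records. Record $i$ contains a state $s^i$, actions $a^i_1,\dots,a^i_K$, and a ranking of these actions. The states and actions form the *design*, which is fixed and arbitrary. The rankings are independent Plackett-Luce samples with reward $r^*$.

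For a function $f$ on $S\times A$, put $f^i_{jl}=f(s^i,a^i_j)-f(s^i,a^i_l)$. Let $y^i_{jl}$ indicate that $a^i_j$ is ranked above $a^i_l$. We use only the pairwise marginals $\mathbb E\,y^i_{jl}=\operatorname{sig}((r^*)^i_{jl})$, where $\operatorname{sig}(x)=1/(1+e^{-x})$. With $\operatorname{avg}$ denoting the average over pairs $j<l$, set

$$\ell_{\mathcal D}(r)=\frac1n\sum_i\operatorname{avg}\Big[\log(1+e^{r^i_{jl}})-y^i_{jl}r^i_{jl}\Big],\qquad\|f\|_{\mathcal D}^2=\frac1n\sum_i\operatorname{avg}\,(f^i_{jl})^2 .$$

Our results on linear rewards use the following assumption.

**Assumption 2.1.** We have $r^*=\langle\theta^*,\phi\rangle$ for a known $\phi:S\times A\to\mathbb R^d$ with $\|\phi\|\le1$, and $\theta^*\in\Theta_B=\{\theta:\|\theta\|\le B\}$.

Subtracting a fixed vector from $\phi$ changes neither rankings nor suboptimality, so we absorb the reference vector $v$ of [AHV] into $\phi$. Write $\ell_{\mathcal D}(\theta)=\ell_{\mathcal D}(\langle\theta,\phi\rangle)$ and

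$$\Sigma=\frac1n\sum_i\operatorname{avg}\,\phi^i_{jl}(\phi^i_{jl})^\top,\qquad M_\lambda=\Sigma+\lambda I,\qquad\mu_\pi=\mathbb E_{s\sim\rho}\,\phi(s,\pi).$$

The *concentrability* of $\pi$ is $\|\mu_\pi\|_{\Sigma^{-1}}:=\sup\{\langle\theta,\mu_\pi\rangle:\|\theta\|_\Sigma\le1\}$.

### 2.1 DIFFERENTIAL PRIVACY

**Definition 2.2.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\mathbb P[\mathcal A(\mathcal D)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(\mathcal D')\in O]+\delta$ for every event $O$ and all datasets that differ by the replacement of one whole record.

Call an algorithm *$\nu$-private* if it is $(\nu^2/2)$-zero-concentrated DP. We use four facts from Bun and Steinke (2016).

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $(\Delta/\sigma)$-private.
- An $(\epsilon_0,0)$-DP algorithm is $\epsilon_0$-private.
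- An adaptive composition of $\nu_t$-private algorithms is $(\sum_t\nu_t^2)^{1/2}$-private.
- A $\nu$-private algorithm is $(\nu^2/2+\nu\sqrt{2\log(1/\delta)},\delta)$-DP.

Hence $\nu$-privacy implies $(\epsilon,\delta)$-DP for

$$\nu=\frac{\epsilon}{2\sqrt{\log(1/\delta)}}.\tag{2}$$

We also use the exponential mechanism (McSherry and Talwar, 2007). Given $N$ scores $Q(j)$ of sensitivity $\Delta$, it draws $j$ with probability proportional to $\exp(-\epsilon_0Q(j)/(2\Delta))$. It is $(\epsilon_0,0)$-DP, and $Q(j)>\min Q+(2\Delta/\epsilon_0)(\log N+x)$ has probability at most $e^{-x}$.

## 3 RELATED WORK

**Private Learning from Preferences:** The closest work is [AHV]. The privacy term in (1) also appears in Korkmaz and Brown-Cohen (2024) and Chowdhury et al. (2024), and is the best we know of for this problem. Zhou et al. (2025) obtain the rate $\sqrt{\log|\Pi|/(\epsilon n)}$ for a finite policy class $\Pi$, which becomes $\sqrt{d/(\epsilon n)}$ in the linear case. They assume density-ratio coverage and data sampled from $\rho$ and the reference policy. Our lower bounds use arbitrary designs and do not apply to that model. Cho and Sun (2026) give upper and lower bounds for the KL-regularized objective, and Weng et al. (2026) protect labels only.

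**Pessimism:** Pairing a pessimistic critic with an exponential-weights actor is due to Zanette et al. (2021) and Xie et al. (2021). Our coverage coefficient for general classes is a fixed-design form of the one in Zhan et al. (2024). The pairwise loss for rankings was analyzed by Zhu et al. (2023).

**Techniques from Differential Privacy:** Dimension-free rates are known for prediction on the training distribution (Jain and Thakurta, 2014; Arora et al., 2022) and for online contextual bandits (Chen et al., 2025). Those results do not address partial coverage. Algorithm 1 is a noisy mirror descent in the spirit of Talwar et al. (2014). Its key ingredient is the stability of the pessimistic critic. Algorithm 2 follows the pattern of MWEM (Hardt et al., 2012), with a score designed to allow a constant learning rate. It builds a cover from a public distribution, as in Alon et al. (2019). Our lower bounds use fingerprinting (Bun et al., 2014), with the replication argument and Beta priors of Steinke and Ullman (2016, 2017). Our contribution there is the construction of hard instances that are well specified and well covered.

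## 4 PRIVATE RLHF FOR CONTEXTUAL BANDITS

### 4.1 LINEAR REWARDS

Define

$$\lambda_0=\min\Big\{\frac dn,\frac1{\sqrt n}\Big\}+\frac{\log(1/\eta)}n,\qquad U_\pi(\lambda)=\sqrt\lambda\,\|\mu_\pi\|_{M_\lambda^{-1}}.$$

The function $U_\pi$ is nondecreasing. It satisfies $U_\pi(c\lambda)\le\sqrt c\,U_\pi(\lambda)$ for $c\ge1$, and $U_\pi(\lambda)\le\sqrt\lambda\,\|\mu_\pi\|_{\Sigma^{-1}}$.

Let $\hat\theta$ minimize $\ell_{\mathcal D}(\theta)+\frac\lambda2\|\theta\|^2$ over $\Theta_B$, and let $c_1=c_1(B)$ be the constant in Lemma A.2. Over the confidence set $\mathcal E=\{\theta:\|\theta-\hat\theta\|_{M_\lambda}\le c_1\sqrt\lambda\}$, the value $\langle\theta,\mu\rangle$ is minimized by

$$g(\mu)=\hat\theta-c_1\sqrt\lambda\,\frac{M_\lambda^{-1}\mu}{\|\mu\|_{M_\lambda^{-1}}},\qquad g(0)=\hat\theta.$$

---
**Algorithm 1** Private pessimistic policy improvement

**Input:** Dataset $\mathcal D$, parameters $\lambda,\nu,\bar\kappa$.

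1. Set $G=B+c_1$, $\Delta=\frac{4+8c_1}{n\lambda}$, $T=\lceil(G\nu/\Delta)^2\rceil$, $\sigma=\Delta\sqrt T/\nu$, $\tau=\sqrt{\bar\kappa/T}/\sigma$ and $e_\lambda=\Delta\sqrt{\bar\kappa}/\nu$.
2. For $t=1,\dots,T$:
   - let $\pi_t(a|s)\propto\pi_0(a|s)\exp\big(\tau\sum_{u<t}\langle\tilde g_u,\phi(s,a)\rangle\big)$;
   - release $\tilde g_t=g(\mu_{\pi_t})+w_t$, where $w_t\sim\mathcal N(0,\sigma^2I)$.
3. **Return** $\hat\pi=\frac1T\sum_t\pi_t$ and the certificate $\Gamma=\frac1T\sum_t\langle\tilde g_t,\mu_{\pi_t}\rangle-2e_\lambda$.

---

The algorithm solves one convex program and never optimizes over policies. The noise has norm about $\sigma\sqrt d$, but it acts only through inner products with features. This is why $d$ disappears from the cost of privacy.

**Theorem 4.1.** *Algorithm 1 is $\nu$-private. Let $\lambda\ge\lambda_0$ and $\bar\kappa=\kappa+\log(1/\eta)$. For any fixed $\pi$ with $\mathrm{KL}(\pi)\le\kappa$, with probability at least $1-4\eta$,*

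$$J(\hat\pi)\ \ge\ \Gamma\ \ge\ J(\pi)-O\Big(U_\pi(\lambda)+\frac{\sqrt{\bar\kappa}}{\nu n\lambda}\Big).$$

The proof is in Sections A.2 and A.3. For small $d$ it is better to release the whole confidence set, as [AHV] do. We need a version of their guarantee that includes a certificate.

**Proposition 4.2.** *Let $\lambda_1=\lambda_0+60\sqrt{d+\log(1/\eta)}/(\nu n)$. There is a $\nu$-private algorithm returning $(\hat\pi,\Gamma)$ such that, with probability at least $1-4\eta$, every $\pi$ satisfies $J(\hat\pi)\ge\Gamma\ge J(\pi)-O(U_\pi(\lambda_1))$.*

Together these give our main theorem.

**Theorem 4.3.** *Let $\nu$ be as in (2), let $\bar\kappa=\kappa+\log(1/\eta)$, and fix $\pi$ with $\mathrm{KL}(\pi)\le\kappa$.*

*(a) Given $C\ge\|\mu_\pi\|_{\Sigma^{-1}}$, an $(\epsilon,\delta)$-DP algorithm achieves, with probability at least $1-4\eta$,*

$$J(\pi)-J(\hat\pi)\lesssim C\sqrt{\lambda_0}+\min\left\{C\frac{(d+\log(1/\eta))^{1/4}}{\sqrt{\nu n}},\ \Big(\frac{C^2\sqrt{\bar\kappa}}{\nu n}\Big)^{1/3}\right\}.$$

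*(b) Let $m=\lceil\log_2n\rceil+1$. Without knowledge of $C$, an $(\epsilon,\delta)$-DP algorithm achieves, with probability at least $1-7\eta$,*

$$J(\pi)-J(\hat\pi)\lesssim\min\left\{U_\pi(\lambda_1),\ \inf_{\lambda_0\le\lambda\le1}\Big[U_\pi(\lambda)+\frac{\sqrt{m(\bar\kappa+\log m)}}{\nu n\lambda}\Big]\right\}.$$

Both results are proved in Section A.4. For $C\ge1$, part (b) recovers part (a) up to a logarithmic factor in the cube-root term.

Part (b) is also at least as strong as Theorems 4.2 and 4.4 of [AHV] on every instance. For fixed $\eta$, their proof gives the bound $F\|\mu_{\pi^*}\|_{M_\lambda^{-1}}$ with $\lambda\asymp\sqrt d/(\nu n)$ and $F^2\asymp d/n+\lambda$. (Their statements print the matrix exponent $-1$ where the proof has $-1/2$.) Since $\lambda,\lambda_1\lesssim F^2$, we have $U_{\pi^*}(\lambda_1)\lesssim U_{\pi^*}(F^2)\lesssim F\|\mu_{\pi^*}\|_{M_\lambda^{-1}}$.

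To discuss optimality, take $\pi_0$ uniform, $|A|=2^q$, $\eta$ constant and $\alpha\le\min\{1,C\}$. Define the effective dimension

$$d_\alpha=\min\{d,\ q/\alpha^2\}.$$

By part (a), suboptimality $\alpha$ is reached once $n$ exceeds a constant multiple of

$$\frac{C^2}{\alpha^2}\left(\min\Big\{d,\frac{C^2}{\alpha^2}\Big\}+\frac{\sqrt{d_\alpha\log(1/\delta)}}\epsilon\right).\tag{3}$$

**Theorem 4.4.** *There is a universal $c>0$ with the following property. Let $K=2$, $B=1$, $q\ge1$, $d\ge1/c$, $\alpha\le c\min\{1,C\}$ and $\delta\le c/n^2$. There is a contextual bandit with $2^q$ actions and $d$-dimensional features on which the following holds. If an $(\epsilon,\delta)$-DP algorithm achieves $\mathrm{SubOpt}\le\alpha$ with probability $9/10$ for every $\theta^*$ and design with $\|\mu_{\pi^*}\|_{\Sigma^{-1}}\le C$, then*

$$n\ge c\,\frac{C^2}{\alpha^2}\left(\min\Big\{d_\alpha,\frac{C^2}{\alpha^2}\Big\}+\frac{\sqrt{d_\alpha\min\{d_\alpha,\log(1/\delta)\}}}\epsilon\right).$$

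The proof is in Section C.2. The privacy term matches (3) whenever $d_\alpha\ge\log(1/\delta)$. The non-private term matches (3) whenever $C^2=O(q)$ or $d=O(q/\alpha^2)$.

### 4.2 PAC-LEARNABLE REWARDS

We now drop Assumption 2.1 and suppose that $r^*$ lies in a known class $\mathcal R$ of functions $S\times A\to[0,1]$. For a distribution $P$ on states, let $D_P(r,r')=\mathbb E_{s\sim P}\max_a|r(s,a)-r'(s,a)|$. Let $\mathcal H(\zeta)$ be the supremum over $P$ of the logarithm of the size of a smallest $\zeta$-cover of $\mathcal R$ in $D_P$, with centres in $\mathcal R$.

A bounded class is agnostically PAC learnable exactly when its fat-shattering dimension is finite at every scale (Alon et al., 1997; Bartlett et al., 1996). Mendelson and Vershynin (2003) show that its $L_2$ entropy at scale $t$, under any probability measure, is $O(\mathrm{fat}(ct)\log(2/t))$ for a universal $c$. Since $D_P\le|A|\,\|\cdot\|_{L_2(P\times\mathrm{Unif}(A))}$,

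$$\mathcal H(\zeta)\lesssim\mathrm{fat}(c\zeta/|A|)\,\log(2|A|/\zeta).\tag{4}$$

So $\mathcal H$ is finite for every PAC-learnable class. It is $O(p\log(2|A|/\zeta))$ for pseudo-dimension $p$.

Fix a public baseline policy $\pi_b$, which plays the role of the reference vector. We say that $\pi^*$ is *$C$-covered* if, for all $r\in\mathcal R$,

$$[J(\pi^*)-J(\pi_b)]-[J_r(\pi^*)-J_r(\pi_b)]\le C\sqrt{\|r-r^*\|_{\mathcal D}^2+1/n}.\tag{5}$$

For linear rewards this follows from $\|\mu_{\pi^*}-\mu_{\pi_b}\|_{\Sigma^{-1}}\le C$. Write $\mathrm{Gap}_r(\pi)=\mathbb E_{s\sim\rho}[\max_ar(s,a)-r(s,\pi)]$.

---
**Algorithm 2** Private alignment with a general reward class

**Input:** Dataset $\mathcal D$, parameters $\zeta,\beta,T,\nu$.

1. Without using $\mathcal D$, partition $\mathcal R$ into at most $e^{\mathcal H(\zeta)}$ nonempty cells $\mathcal R_j$, each within $D_\rho$-distance $\zeta$ of a centre $\bar r_j$.
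2. For $t=1,\dots,T$:
   - let $\pi_t(a|s)\propto\pi_0(a|s)\exp\big(\sum_{u<t}\bar r_{j_u}(s,a)\big)$;
   - set $Q_t(j)=\beta\inf_{r\in\mathcal R_j}\ell_{\mathcal D}(r)+\mathrm{Gap}_{\bar r_j}(\pi_b)-\frac12\mathrm{Gap}_{\bar r_j}(\pi_t)$;
   - draw $j_t$ with probability proportional to $\exp\big(-\nu nQ_t(j)/(2\beta\sqrt T)\big)$.
3. **Return** $\hat\pi=\frac1T\sum_t\pi_t$.

---

With coefficient $1$ in place of $\frac12$, the score would be the usual pessimistic value. The factor $\frac12$ permits a constant learning rate. The number of private rounds needed for accuracy $\alpha$ is then of order $1/\alpha$ rather than $1/\alpha^2$.

**Theorem 4.5.** *With $\nu$ as in (2), Algorithm 2 is $(\epsilon,\delta)$-DP. Suppose an optimal policy $\pi^*$ is $C$-covered and $\mathrm{KL}(\pi^*)\le\kappa$, where $\kappa\ge1/2$. Let $\bar{\mathcal H}=\mathcal H(\zeta)+\log(1/\eta)$. For the $\beta$ and $T$ given in Section B, with probability at least $1-2\eta$,*

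$$\mathrm{SubOpt}(\hat\pi)\lesssim\zeta+C\sqrt\zeta+\left(\frac{C^2\,\bar{\mathcal H}\sqrt{\kappa\log(1/\delta)}}{\epsilon n}\right)^{2/5}.$$

By (4), this can be made arbitrarily small for every PAC-learnable class. Taking $\zeta=1/n$ gives the rate in Theorem 1.3. Without privacy, pessimism attains $O(C\sqrt{\zeta+\bar{\mathcal H}/n})$ (Remark B.2). The next theorem shows that the slower exponent is unavoidable.

**Theorem 4.6.** *There is a universal $c>0$ with the following property. Let $K=2$, $q\ge1$, $\delta\le c/n^2$ and $\alpha\le c\min\{C,\log^{-2}(en)\}$. There are a contextual bandit with $2^q$ actions and uniform $\pi_b$, and a class $\mathcal R$, such that:*

1. *The pseudo-dimension of $\mathcal R$ and $\mathcal H(1/n)$ are both $O(\log(q/\alpha))$. Every reward in $\mathcal R$ has a unique optimal policy on the support of $\rho$.*
2. *If an $(\epsilon,\delta)$-DP algorithm achieves $\mathrm{SubOpt}\le\alpha$ with probability $9/10$ whenever $\pi^*$ is $C$-covered, then*

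$$n\log(en)\ge c\,\frac{C^2\sqrt q}{\epsilon\,\alpha^{5/2}}.$$

The proof is in Section C.3. On these classes Theorem 4.5 is tight in $n$, $\epsilon$, $C$ and $q$, up to factors logarithmic in $n$, $q$ and $1/\delta$.

## 5 PRIVATE RLHF FOR GENERAL MDPS

Consider an MDP with horizon $H$, known transitions and linear rewards, scaled so that $\|\phi\|\le1/H$. A record now ranks $K$ trajectories, and the feature of a trajectory is the sum of the features along it. Define $\ell_{\mathcal D}$ and $\Sigma$ from these sums, and set

$$\mu_\pi=\mathbb E_\pi\sum_h\phi(s_h,a_h),\qquad\mathrm{KL}(\pi)=\mathbb E_\pi\sum_h\mathrm{KL}\big(\pi_h(\cdot|s_h)\,\|\,\pi_{0,h}(\cdot|s_h)\big).$$

Let $\psi_{t,h}(s,a)=\mathbb E_{\pi_t}[\sum_{h'\ge h}\phi(s_{h'},a_{h'})\mid s_h=s,a_h=a]$. In Algorithm 1 we use the update

$$\pi_{t,h}(a|s)\propto\pi_{0,h}(a|s)\exp\Big(\tau\sum_{u<t}\langle\tilde g_u,\psi_{u,h}(s,a)\rangle\Big).$$

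The output $\hat\pi$ draws one $\pi_t$ uniformly at the start of each episode.

**Theorem 5.1.** *With these definitions, Theorem 4.1, Proposition 4.2 and Theorem 4.3 hold for MDPs, with constants depending on $B$ and $H$.*

The proof is in Section D.

## 6 CONCLUSION AND OPEN PROBLEMS

For linear rewards, the cost of privacy at accuracy $\alpha$ is governed by $\min\{d,\log|A|/\alpha^2\}$. For PAC-learnable rewards, private alignment is always possible, but it can be polynomially slower than non-private alignment.

Three questions remain open. First, our bounds on the non-private term do not match when $C^2\gg\log|A|$ and $d\gg\log|A|/\alpha^2$. Second, we have not determined the optimal dependence on $\mathcal H$ in Theorem 4.5. Third, Algorithm 2 enumerates a cover, and an oracle-efficient version would be valuable.

## A PROOFS FOR LINEAR REWARDS

### A.1 BASIC PROPERTIES OF THE LOSS

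Define $Z(f)=\frac1n\sum_i\operatorname{avg}\,(y^i_{jl}-\mathbb Ey^i_{jl})f^i_{jl}$ and $\gamma=1/(2+e^{2B}+e^{-2B})$. The first lemma does not need linearity.

**Lemma A.1.** *If $|r|,|r^*|\le B$, then $\ell_{\mathcal D}(r)-\ell_{\mathcal D}(r^*)\ge\frac\gamma2\|r-r^*\|_{\mathcal D}^2-Z(r-r^*)$. For every fixed $f$, we have $\mathbb Ee^{Z(f)}\le e^{\|f\|_{\mathcal D}^2/(2n)}$.*

*Proof.* The function $\log(1+e^x)$ has derivative $\operatorname{sig}(x)$, and second derivative at least $\gamma$ on $[-2B,2B]$. Taylor's theorem gives the first claim. The $n$ summands of $Z(f)$ are independent and centred, and the $i$th is at most $\frac1n(\operatorname{avg}(f^i_{jl})^2)^{1/2}$ in absolute value. Hoeffding's lemma gives the second claim. $\square$

**Lemma A.2.** *With probability at least $1-\eta$, the following holds for all $\lambda\ge\lambda_0$. Every $\theta\in\Theta_B$ with $\ell_{\mathcal D}(\theta)-\ell_{\mathcal D}(\theta^*)\lesssim\lambda$ satisfies $\|\theta-\theta^*\|_{M_\lambda}\lesssim\sqrt\lambda$. In particular, $\|\hat\theta-\theta^*\|_{M_\lambda}\le c_1\sqrt\lambda$ for a constant $c_1(B)$.*

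*Proof.* Write $Z(\langle u,\phi\rangle)=\langle\xi,u\rangle$ and $M=M_{\lambda_0}$. Let $b_j\in[0,1]$ be the eigenvalues of $M^{-1/2}\Sigma M^{-1/2}$. Following Hsu et al. (2012), we average over $z\sim\mathcal N(0,I)$ and apply Lemma A.1:

$$\mathbb Ee^{n\|\xi\|_{M^{-1}}^2/4}=\mathbb Ee^{\sqrt{n/2}\,\langle\xi,M^{-1/2}z\rangle}\le\mathbb Ee^{\|M^{-1/2}z\|_\Sigma^2/4}=\prod_j(1-b_j/2)^{-1/2}\le e^{\sum_jb_j/2}.$$

Since $\operatorname{tr}\Sigma\le4$, we have $\sum_jb_j\le\min\{d,4/\lambda_0\}\le4\min\{d,\sqrt n\}$. By Markov's inequality, $\|\xi\|^2_{M^{-1}}\le8\lambda_0$ with probability at least $1-\eta$. On this event $\|\xi\|^2_{M_\lambda^{-1}}\le8\lambda$ for all $\lambda\ge\lambda_0$.

Put $x=\|\theta-\theta^*\|_{M_\lambda}$. Lemma A.1 and $\|\theta-\theta^*\|\le2B$ give

$$\tfrac\gamma2x^2\le\ell_{\mathcal D}(\theta)-\ell_{\mathcal D}(\theta^*)+2\gamma B^2\lambda+\sqrt{8\lambda}\,x,$$

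so $x\lesssim\sqrt\lambda$. The last claim follows from $\ell_{\mathcal D}(\hat\theta)\le\ell_{\mathcal D}(\theta^*)+\lambda B^2/2$. $\square$

### A.2 PRIVACY OF THE PESSIMISTIC CRITIC

**Lemma A.3.** *For every fixed $\mu$, the vector $g(\mu)$ has norm at most $G$ and sensitivity at most $\Delta$.*

*Proof.* Primes denote a neighbouring dataset. Let $x=4/(n\lambda)$. The objectives defining $\hat\theta$ and $\hat\theta'$ are $\lambda$-strongly convex and differ by a $(4/n)$-Lipschitz function. Hence $\|\hat\theta-\hat\theta'\|\le x$, which settles the case $\mu=0$.

For $\mu\ne0$, let $u=M_\lambda^{-1}\mu$ and $z=\|\mu\|_{M_\lambda^{-1}}$. Then $\|u\|\le z/\sqrt\lambda$, which gives $\|g(\mu)\|\le G$. The matrix $V=\Sigma'-\Sigma$ has operator norm at most $4/n$, and $u-u'=(M'_\lambda)^{-1}Vu$. Therefore

$$\|u-u'\|\le xz/\sqrt\lambda,\qquad|z^2-z'^2|=|u'^\top Vu|\le xzz'.$$

The second bound gives $|z-z'|\le xz$. It follows that

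$$\Big\|\frac uz-\frac{u'}{z'}\Big\|\le\frac{\|u-u'\|}z+\frac{\|u'\|\,|z-z'|}{zz'}\le\frac{2x}{\sqrt\lambda}.$$

Thus $\|g(\mu)-g'(\mu)\|\le(1+2c_1)x=\Delta$. $\square$

The policy $\pi_t$ depends only on earlier releases. Each $\tilde g_t$ is therefore $(\nu/\sqrt T)$-private, and composition proves the privacy claim of Theorem 4.1.

### A.3 POLICY IMPROVEMENT WITH NOISY REWARDS

We use the standard exponential-weights inequality. If $p_t(a)\propto p_0(a)e^{\sum_{u<t}f_u(a)}$, then for every distribution $p$,

$$\sum_t\mathbb E_pf_t\le\mathrm{KL}(p\|p_0)+\log\mathbb E_{p_0}e^{\sum_tf_t}=\mathrm{KL}(p\|p_0)+\sum_t\log\mathbb E_{p_t}e^{f_t}.\tag{6}$$

*Proof of the accuracy claim in Theorem 4.1.* Condition on a dataset for which the event of Lemma A.2 holds, so that $\theta^*\in\mathcal E$. Write $\mu_t=\mu_{\pi_t}$ and $g_t=g(\mu_t)$. The parameters satisfy $\sigma\ge G$ and $\bar\kappa/(\tau T)=\tau\sigma^2=e_\lambda$.

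At each state, apply (6) with $f_t(a)=\tau\langle\tilde g_t,\phi(s,a)-\phi(s,\pi_t)\rangle$. Averaging over $s\sim\rho$ gives

$$\tau\sum_t\langle\tilde g_t,\mu_\pi-\mu_t\rangle\le\kappa+\sum_tY_t,\qquad Y_t=\mathbb E_s\log\mathbb E_{a\sim\pi_t(\cdot|s)}e^{f_t(a)}.\tag{7}$$

By Jensen's inequality, $e^{Y_t}\le\mathbb E_s\mathbb E_ae^{f_t(a)}$. Integrate out $w_t$, using $\|\phi(s,a)-\phi(s,\pi_t)\|\le2$, and then apply Hoeffding's lemma over $a$. This gives

$$\mathbb E[e^{Y_t}\mid w_1,\dots,w_{t-1}]\le e^{2\tau^2\sigma^2+\tau^2G^2/2}\le e^{2.5\,\tau^2\sigma^2}.$$

Likewise, $e^{\tau\langle w_t,\mu_t\rangle}$ and $e^{-\tau\langle w_t,\mu_\pi\rangle}$ have conditional means at most $e^{\tau^2\sigma^2/2}$. By Markov's inequality, each of the following fails with probability at most $e^{-(\bar\kappa-\kappa)}=\eta$:

$$\frac1T\sum_t\langle\tilde g_t,\mu_\pi-\mu_t\rangle\le3.5e_\lambda,\qquad\frac1T\sum_t\langle w_t,\mu_t\rangle\le1.5e_\lambda,\qquad\frac1T\sum_t\langle w_t,\mu_\pi\rangle\ge-1.5e_\lambda.\tag{8}$$

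Since $g_t$ minimizes $\langle\cdot,\mu_t\rangle$ over $\mathcal E$, the second inequality gives

$$J(\hat\pi)=\frac1T\sum_t\langle\theta^*,\mu_t\rangle\ge\frac1T\sum_t\langle g_t,\mu_t\rangle\ge\Gamma.$$

The first and third give $\Gamma\ge\frac1T\sum_t\langle g_t,\mu_\pi\rangle-7e_\lambda$. Both $g_t$ and $\theta^*$ lie in $\mathcal E$, so Cauchy-Schwarz gives $\langle g_t,\mu_\pi\rangle\ge J(\pi)-2c_1U_\pi(\lambda)$. $\square$

### A.4 COMBINING THE TWO METHODS

*Proof of Proposition 4.2.* Let $\bar d=d+\log(1/\eta)$. We make two releases, each $(\nu/\sqrt2)$-private.

**The reward.** Run $T=\lceil(\nu n)^2\rceil$ steps of projected gradient descent on $\ell_{\mathcal D}$ over $\Theta_B$, starting at $0$. Add $w_t\sim\mathcal N(0,\sigma^2I)$ to each gradient, with $\sigma=4\sqrt{2T}/(\nu n)\ge2$. The gradients have norm at most $2$ and sensitivity at most $4/n$, which gives the claimed privacy. With step size $\tau=B/(\sigma\sqrt{T\bar d})$, convexity and the usual regret bound give

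$$\sum_t\big(\ell_{\mathcal D}(\theta_t)-\ell_{\mathcal D}(\theta^*)\big)\le\frac{B^2}{2\tau}+\tau\sum_t(4+\|w_t\|^2)+\sum_t\langle w_t,\theta^*-\theta_t\rangle.$$

By Chernoff bounds, with probability at least $1-2\eta$ we have $\sum_t\|w_t\|^2\le4T\sigma^2\bar d$, and the last sum is at most $2B\sigma\sqrt{2T\log(1/\eta)}$. The average iterate $\bar\theta$ then satisfies $\ell_{\mathcal D}(\bar\theta)-\ell_{\mathcal D}(\theta^*)\lesssim\sigma\sqrt{\bar d/T}\lesssim\lambda_1$. On the event of Lemma A.2, $\|\bar\theta-\theta^*\|_{M_{\lambda_1}}\le c_2\sqrt{\lambda_1}$ for a constant $c_2(B)$.

**The covariance.** The Frobenius sensitivity of $\Sigma$ is at most $8/n$. Release $\widetilde M=M_{\lambda_1}+(W+W^\top)/2$, where $W$ has independent centred Gaussian entries of standard deviation $\sigma'=8\sqrt2/(\nu n)$. With probability at least $1-\eta$,

$$\|W\|_{\rm op}\le\sigma'\big(2\sqrt d+\sqrt{2\log(1/\eta)}\big)\le\lambda_1/2,$$

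and then $\frac12M_{\lambda_1}\preceq\widetilde M\preceq\frac32M_{\lambda_1}$.

**The policy.** Let $\hat J(\pi)=\langle\bar\theta,\mu_\pi\rangle-2c_2\sqrt{\lambda_1}\|\mu_\pi\|_{\widetilde M^{-1}}$. Return a maximizer $\hat\pi$ and $\Gamma=\hat J(\hat\pi)$. If $\widetilde M$ is not positive definite, return $(\pi_0,-\infty)$ instead. On the events above, Cauchy-Schwarz gives $J(\pi)-4c_2U_\pi(\lambda_1)\le\hat J(\pi)\le J(\pi)$ for every $\pi$. $\square$

*Proof of Theorem 4.3.* For (a), use $U_\pi(\lambda)\le C\sqrt\lambda$. Proposition 4.2 gives the first entry of the minimum. Theorem 4.1 with $\lambda=\max\{\lambda_0,(\sqrt{\bar\kappa}/(C\nu n))^{2/3}\}$ gives the second. Run the algorithm with the smaller bound. This choice does not depend on $\mathcal D$.

For (b), run the algorithm of Proposition 4.2 with budget $\nu/\sqrt2$. Also run Algorithm 1 for $\lambda=2^j\lambda_0$, $0\le j<m$, each time with budget $\nu/\sqrt{2m}$ and with $\bar\kappa+\log m$ in place of $\bar\kappa$. Return the policy with the largest certificate. The composition is $\nu$-private.

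All runs share the event of Lemma A.2, and their noise events fail with total probability at most $6\eta$. Outside these failures, the value of the returned policy is at least every certificate. Since $\lambda_0\ge1/n$, each $\lambda\in[\lambda_0,1]$ is within a factor $2$ of a grid point. $\square$

## B PROOFS FOR PAC-LEARNABLE REWARDS

In this section $B=1$.

**Lemma B.1.** *With probability at least $1-\eta$, every $r\in\mathcal R$ satisfies*

$$\ell_{\mathcal D}(r)-\ell_{\mathcal D}(r^*)\ge\tfrac\gamma4\|r-r^*\|_{\mathcal D}^2-O(\zeta+\bar{\mathcal H}/n).$$

*Proof.* Take a $\zeta$-cover for the empirical distribution of $s^1,\dots,s^n$. For each centre $r$, apply the exponential bound of Lemma A.1 to $f=\frac{\gamma n}2(r-r^*)$. By a union bound, with probability at least $1-\eta$ every centre satisfies

$$Z(r-r^*)\le\tfrac\gamma4\|r-r^*\|_{\mathcal D}^2+2\bar{\mathcal H}/(\gamma n).$$

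The first part of Lemma A.1 now proves the claim for centres. Moving from any $r$ to its centre changes $\ell_{\mathcal D}(r)$ by at most $2\zeta$ and $\|r-r^*\|_{\mathcal D}^2$ by at most $8\zeta$. $\square$

**Remark B.2.** By Lemma B.1, the set of rewards whose loss is within $O(\zeta+\bar{\mathcal H}/n)$ of the infimum contains $r^*$, and its members satisfy $\|r-r^*\|_{\mathcal D}^2\lesssim\zeta+\bar{\mathcal H}/n$. Consider the non-private policy that maximizes the worst case of $J_r(\pi)-J_r(\pi_b)$ over this set. By (5), it has suboptimality $O(C\sqrt{\zeta+\bar{\mathcal H}/n})$.

*Proof of Theorem 4.5.* **Privacy.** Each record contributes a loss in $[\log(1+e^{-1}),\log(1+e)]$, an interval of length $1$. So $Q_t(j)$ has sensitivity $\beta/n$, each round is $(\nu/\sqrt T,0)$-DP, and the algorithm is $\nu$-private.

**Selection error.** Let $e_t=Q_t(j_t)-\min_jQ_t(j)$. Then $e_t\le\frac{2\beta\sqrt T}{\nu n}(\mathcal H(\zeta)+X_t)$, where $X_t\ge0$ has conditional tail at most $e^{-x}$. Hence $\mathbb E[e^{X_t/2}\mid\text{past}]\le2$. By Markov's inequality, with probability at least $1-\eta$,

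$$\frac1T\sum_te_t\lesssim\frac{\beta\sqrt T\,\bar{\mathcal H}}{\nu n}.\tag{9}$$

**One round.** Assume the event of Lemma B.1. Write $\bar r=\bar r_{j_t}$, and choose $r\in\mathcal R_{j_t}$ whose loss is within $\zeta$ of the infimum over that cell. Replacing a reward by its centre changes every gap by at most $2\zeta$. Comparing the score of $j_t$ with that of the cell containing $r^*$ therefore gives

$$\tfrac12\mathrm{SubOpt}(\pi_t)\le\tfrac12\mathrm{Gap}_{\bar r}(\pi_t)+\mathrm{Gap}_{r^*}(\pi_b)-\mathrm{Gap}_r(\pi_b)-\beta\big(\ell_{\mathcal D}(r)-\ell_{\mathcal D}(r^*)\big)+(\beta+5)\zeta+e_t.$$

Let $u=(\|r-r^*\|_{\mathcal D}^2+1/n)^{1/2}$. Since $\mathrm{Gap}_{r^*}(\pi^*)=0$, condition (5) gives

$$\mathrm{Gap}_{r^*}(\pi_b)-\mathrm{Gap}_r(\pi_b)\le Cu-\mathrm{Gap}_r(\pi^*)\le Cu-\mathrm{Gap}_{\bar r}(\pi^*)+2\zeta.$$

Now use Lemma B.1 and $Cu-\beta\gamma u^2/4\le C^2/(\beta\gamma)$ to obtain

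$$\tfrac12\mathrm{SubOpt}(\pi_t)\le\Big[\tfrac12\mathrm{Gap}_{\bar r_{j_t}}(\pi_t)-\mathrm{Gap}_{\bar r_{j_t}}(\pi^*)\Big]+O\Big(\frac{C^2}\beta+\zeta+\beta\zeta+\frac{\beta\bar{\mathcal H}}n\Big)+e_t.\tag{10}$$

**Putting the rounds together.** Apply (6) with $f_t(a)=\bar r_{j_t}(s,a)-\max_{a'}\bar r_{j_t}(s,a')\in[-1,0]$. On this interval $e^f\le1+f/2$, so $\log\mathbb E_{\pi_t}e^{f_t}\le\frac12\mathbb E_{\pi_t}f_t$. Averaging over $s$ shows that the brackets in (10) sum to at most $\kappa$. With (9) and $\nu\le1$,

$$\mathrm{SubOpt}(\hat\pi)\lesssim\frac\kappa T+\zeta+\frac{C^2}\beta+\beta\Big(\zeta+\frac{\sqrt T\,\bar{\mathcal H}}{\nu n}\Big).$$

Put $x=C^2\bar{\mathcal H}/(\nu n)$, and choose

$$T=\lceil(\kappa^2/x)^{2/5}\rceil,\qquad\beta=C\big(\zeta+\sqrt T\,\bar{\mathcal H}/(\nu n)\big)^{-1/2}.$$

The bound becomes $O(\zeta+C\sqrt\zeta+\sqrt x+(x\sqrt\kappa)^{2/5})$. If $x\le1$, the last term absorbs $\sqrt x$. If $x>1$, the theorem holds because $\mathrm{SubOpt}\le1$. $\square$

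## C PROOFS OF THE LOWER BOUNDS

### C.1 A FINGERPRINTING LEMMA

Fix $\Lambda\ge1$, $b\in(0,1]$ and $0<N\le n/2$. Set $g=\min\{\lfloor\Lambda/\epsilon\rfloor,\lceil N\rceil\}$ and $m=\lceil N/g\rceil$. Either $g=\lceil N\rceil$ and $m=1$, or $\Lambda/(2\epsilon)\le g<N$. In both cases

$$N\le mg\le n,\qquad m\le1+2\epsilon N/\Lambda.\tag{11}$$

Draw $p\in[-1,1]^k$ with independent $(1+p_j)/2\sim\mathrm{Beta}(b,b)$. Given $p$, draw $X\in\{\pm1\}^{m\times k}$ with independent entries of mean $\mathbb EX_{ij}=p_j$. Let $x_i=X_i/\sqrt k$ be the normalized rows, and let $\bar x$ be their average.

**Lemma C.1.** *Build a dataset of size $n$ from $X$ and independent randomness, in such a way that changing one row changes at most $g$ records. Let $f$, with $\|f\|\le1$, be the output of an $(\epsilon,\delta)$-DP algorithm on this dataset. Then*

$$\mathbb E\langle f,\bar x\rangle\le\frac9b\Big(\sqrt{\frac\Lambda k}+\frac{\epsilon N}{\sqrt{k\Lambda}}+n\delta e^\Lambda\Big).$$

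*Proof.* Let $V_i=\langle f,x_i-p/\sqrt k\rangle\le2$. Given $X$, the output $f$ is independent of $p$, and $\mathbb E[p/\sqrt k\mid X]=\frac m{m+2b}\bar x$. Therefore

$$\sum_i\mathbb EV_i=\frac{2bm}{m+2b}\,\mathbb E\langle f,\bar x\rangle,\qquad\text{where }\frac{2bm}{m+2b}\ge\frac{2b}3.$$

Let $f'$ be the output after row $i$ is resampled given $p$. Then $f'$ is independent of $x_i$ given $p$, and Hoeffding's inequality gives $\mathbb P[\langle f',x_i-p/\sqrt k\rangle>t]\le e^{-kt^2/2}$. By group privacy and $g\epsilon\le\Lambda$,

$$\mathbb P[V_i>t]\le e^{\Lambda-kt^2/2}+ge^\Lambda\delta.$$

Integrate over $t\in[0,2]$, bounding the probability by $1$ below $t_0=\sqrt{2\Lambda/k}$. This gives

$$\mathbb EV_i\le t_0+\frac1{kt_0}+2ge^\Lambda\delta\le3\sqrt{\Lambda/k}+2ge^\Lambda\delta.$$

Sum over $i$ and apply (11). $\square$

### C.2 LINEAR REWARDS

*Proof of Theorem 4.4.* **The bandit.** Let $R=60\alpha$, $k=\lfloor\min\{d/2,q/(3R^2)\}\rfloor$ and $q'=\min\{q,k\}$. For small $c$ we have $k\asymp d_\alpha$, $k\ge10^6$ and $R\le\min\{1,C\}/3$. Let $A=\{\pm1\}^q$.

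The distribution $\rho$ is Haar measure on orthogonal $k\times k$ matrices $O$. A coordinate $u_1$ of a uniform unit vector in $\mathbb R^k$ has $\mathbb Eu_1^2=1/k$ and $\mathbb Eu_1^4\le3/k^2$. Hölder's inequality gives $R_0:=\sqrt{q'}\,\mathbb E|u_1|\ge\sqrt{q'/(3k)}\ge R$. Define

$$\phi(O,a)=\frac R{R_0\sqrt{q'}}\sum_{j\le q'}a_jOe_j\in\mathbb R^k\subset\mathbb R^d.$$

Then $\|\phi\|\le1$, and $\max_\pi\langle u,\mu_\pi\rangle=R$ for every unit $u\in\mathbb R^k$. Consequently $\|\mu_\pi\|\le R$ for all $\pi$. Moreover, $\mu_{\pi^*}=Ru$ when $u$ is the direction of the projection of $\theta^*$ onto $\mathbb R^k$.

For each $x\in\mathbb R^d$ with $\|x\|\le2$, add a state $s_x$ with $\phi(s_x,a)=a_1x/2$. A design can then contain any such feature difference $x$. Let $f=\mu_{\hat\pi}/R$, so that $\|f\|\le1$.

**The privacy term.** Take $b=1$, $N=4R^2n/C^2\le n/2$ and $\Lambda=\min\{10^{-6}k,\frac14\log(1/\delta)\}\ge1$. Suppose for contradiction that $N<\sqrt{k\Lambda}/(200\epsilon)$. By (11), $m\le k/100$.

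The design has $g$ copies of each feature difference

$$\tilde x_i=\big(x_i,\ e_i-\tfrac1m\mathbf 1\big)\in\mathbb R^{k+m}\subset\mathbb R^d,$$

with independent labels of mean $\operatorname{sig}(1/6)$. The remaining records have feature difference $0$ and fair-coin labels. The labels are independent of $X$, so Lemma C.1 applies.

We show that this dataset usually follows the model. Define $z\in\mathbb R^m$ by $z_i=\|\bar x\|^2-\langle\bar x,x_i\rangle$, and note that $\sum_iz_i=0$. Call $X$ *good* if $\|\bar x\|\ge1/2$ and $\|z\|\le1$.

- $\|\bar x\|^2$ is an average of $k$ independent variables in $[0,1]$, each of mean at least $1/3$.
- Each $z_i$ is an average of $k$ independent variables bounded by $2$, which are centred by exchangeability of the rows.

By the Chebyshev and Markov inequalities, $X$ is good with probability at least $1-36/k-4m/k\ge9/10$.

For good $X$, put $\theta^*=(\bar x,z)/(6\|\bar x\|^2)$. Then $\|\theta^*\|\le1$ and $\langle\theta^*,\tilde x_i\rangle=1/6$ for every $i$. So the labels have exactly the law prescribed by $\theta^*$. Also $\mu_{\pi^*}=\frac R{\|\bar x\|}\cdot\frac1m\sum_i\tilde x_i$, so Cauchy-Schwarz gives

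$$\|\mu_{\pi^*}\|_{\Sigma^{-1}}\le2R\sqrt{n/(mg)}\le C.$$

Thus the algorithm succeeds with probability $9/10$ for each good $X$. Since

$$\mathrm{SubOpt}(\hat\pi)=\frac{R\,(\|\bar x\|-\langle f,\bar x\rangle)}{6\|\bar x\|^2},$$

success implies $\langle f,\bar x\rangle\ge0.4$. Hence $\mathbb E\langle f,\bar x\rangle\ge0.8\cdot0.4-0.2>0.1$.

On the other hand, $n\delta e^\Lambda\le n\delta^{3/4}\le c^{3/4}$. Lemma C.1 bounds the same expectation by $9(10^{-3}+1/200+c^{3/4})<0.1$, a contradiction. So $N\ge\sqrt{k\Lambda}/(200\epsilon)$, which gives the privacy term.

**The non-private term.** Let $h=\lceil R^2n/C^2\rceil\le n$ and $k'=\min\{k,\lfloor n/h\rfloor\}$. Use $h$ copies of each of $e_1,\dots,e_{k'}$, padded with zeros. Take $\theta^*=\omega/(4\sqrt{k'})$ for uniform $\omega\in\{\pm1\}^{k'}$. The concentrability is $R\sqrt{n/h}\le C$. Success implies $\langle f,\omega\rangle/\sqrt{k'}\ge14/15$, so $\mathbb E\langle f,\omega\rangle/\sqrt{k'}>1/2$.

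The laws of the labels on $e_j$ under $\omega_j=\pm1$ have KL divergence at most $h/(32k')$. If $h\le4k'$, Pinsker's inequality gives $\mathbb E\,|\mathbb E[\omega_j\mid\mathcal D]|\le1/4$. Then

$$\mathbb E\langle f,\omega\rangle\le\big(\mathbb E\,\|\mathbb E[\omega\mid\mathcal D]\|^2\big)^{1/2}\le\sqrt{k'}/2,$$

a contradiction. So $h>4k'$, and in particular $R^2n/C^2\ge h/2$. It follows that $k'\ge\min\{k,C^2/(4R^2)\}$ and $n\ge2k'C^2/R^2$. Averaging the two lower bounds on $n$ completes the proof. $\square$

### C.3 PAC-LEARNABLE REWARDS

*Proof of Theorem 4.6.* **The class.** Let $h=\lfloor1/(40\alpha)\rfloor$, $k=qh$ and $A=\{\pm1\}^q$. The states are $[h]$, the vectors $x\in\{\pm1\}^k$, and a null state. The distribution $\rho$ is uniform on $[h]$. Identify $[k]$ with $[h]\times[q]$. For $j=(s,l)$ and $z\in\{\pm1\}$, define

$$r_{j,z}(s,a)=\tfrac12\mathbf 1[a_l=z],\qquad r_{j,z}(x,a)=\tfrac12\mathbf 1[x_j\ne z,\ a_1=1],$$

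and let $r_{j,z}$ vanish at the null state and at the other states of $[h]$.

Each $\omega\in\{\pm1\}^k$ defines the policy $\pi_\omega(s)=(\omega_{(s,l)})_{l\le q}$ on $[h]$. Fix a bijection $\mathrm{id}:\{\pm1\}^k\to\{0,\dots,2^k-1\}$, let $\iota=\min\{1,C\}/(2n)$, and define the tie-breaker

$$\chi_\omega(s,a)=\iota2^{-k}\Big(\mathrm{id}(\omega)+\tfrac12\mathbf 1\big[s\in[h],\ a=\pi_\omega(s)\big]\Big)\in[0,\iota].$$

Set $\mathcal R=\{r_{j,\omega_j}+\chi_\omega:j\in[k],\ \omega\in\{\pm1\}^k\}$. The policy $\pi_\omega$ is optimal for each of the two summands, and uniquely optimal for their sum.

Group the rewards by $(j,\omega_j)$. There are $2k$ groups, each of uniform diameter at most $\iota$, so $\mathcal H(1/n)\le\log(2k)$. Each group is totally ordered pointwise, so it realizes at most $D+1$ threshold patterns on any $D$ points. Shattering $D$ points thus requires $2^D\le2k(D+1)$, and the pseudo-dimension is $O(\log(2k))$. This proves the first claim.

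**The dataset.** Take $\Lambda=1$, $b=1/(10\log(en))$ and $N=8n/(hC)^2$. For small $c$ we have $N\le n/2$. For each row $X_i$, include $g$ records at state $X_i$ that compare a fixed action having $a_1=1$ with a fixed action having $a_1=-1$. Pad with records at the null state. All labels are fair coins, so Lemma C.1 applies.

Let $\omega$ be the columnwise majority of $X$, with ties broken towards $+1$. If column $j$ is constant, the dataset has exactly the law prescribed by $r^*=r_{j,\omega_j}+\chi_\omega$. Any given column is constant with probability

$$\prod_{i=1}^{m-1}\frac{i+b}{i+2b}\ge1-b\log(em)\ge\frac9{10}.$$

**Coverage.** Fix such a column $j$, and consider any $r=r_{j',z}+\chi_{\omega'}\in\mathcal R$. The left side of (5) is at most $(1-z\omega_{j'})/(4h)+\iota$. The term $\iota$ is at most half of the right side of (5).

The other term vanishes if $z=\omega_{j'}$. Otherwise it equals $1/(2h)$, and at least half of the rows have $X_{ij'}\ne z$. In that case $\|r-r^*\|_{\mathcal D}^2\ge N/(8n)=1/(hC)^2$, so this term is also at most half of the right side. Hence $\pi^*=\pi_\omega$ is $C$-covered.

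**Correlation.** For $j=(s,l)$, let $F_j=\mathbb E_{a\sim\hat\pi(\cdot|s)}a_l$, and put $f=F/\sqrt k$. If column $j$ is constant, then under the corresponding $r^*$ we have $\mathrm{SubOpt}(\hat\pi)\ge(1-\omega_jF_j)/(4h)$. Success therefore implies $\omega_jF_j\ge0.9$.

Let $\bar X_j$ be the mean of column $j$. For every $j$ we obtain $\mathbb E[F_j\bar X_j]\ge0.8\cdot0.9-0.2>1/2$. Averaging over $j$ and applying Lemma C.1 gives

$$\frac12\le90\log(en)\Big(\frac1{\sqrt k}+\frac{\epsilon N}{\sqrt k}+en\delta\Big).$$

By the hypotheses on $\alpha$ and $\delta$, the first and third terms contribute at most $1/4$ when $c$ is small. Hence $N\ge\sqrt k/(360\,\epsilon\log(en))$. Substituting $N=8n/(hC)^2$, $k=qh$ and $h\ge1/(80\alpha)$ proves the second claim. $\square$

## D PROOFS FOR GENERAL MDPS

*Proof of Theorem 5.1.* Trajectory features, the vectors $\mu_\pi$ and the vectors $\psi_{t,h}$ all have norm at most $1$, and $J(\pi)=\langle\theta^*,\mu_\pi\rangle$. The vectors $\psi_{t,h}$ depend only on the known transitions and on releases made before round $t$. So Sections A.1, A.2 and A.4 apply unchanged, and only (7) needs a new argument.

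At each stage $h$ and state $s$, apply (6) with $f_{t,h}(a)=\tau\langle\tilde g_t,\psi_{t,h}(s,a)-\psi_{t,h}(s,\pi_t)\rangle$. Telescoping along a trajectory of $\pi$ gives the performance difference identity

$$\mu_\pi-\mu_{\pi_t}=\sum_h\mathbb E_\pi\big[\psi_{t,h}(s_h,\pi)-\psi_{t,h}(s_h,\pi_t)\big].$$

Take expectations under $\pi$ and sum over $h$ to obtain

$$\tau\sum_t\langle\tilde g_t,\mu_\pi-\mu_{\pi_t}\rangle\le\kappa+H\sum_tY_t,\qquad Y_t=\frac1H\sum_h\mathbb E_\pi\log\mathbb E_{a\sim\pi_{t,h}(\cdot|s_h)}e^{f_{t,h}(a)}.$$

Because $\pi$ is fixed, $Y_t$ is an average over a fixed distribution on pairs $(h,s)$. It therefore satisfies the same conditional exponential moment bound as before. So (8) holds with $3.5He_\lambda$ in its first inequality, and the rest of Section A.3 is unchanged. $\square$
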